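\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Spectral Analysis of Cyclic Polling Systems:\\ Exact Relaxation Time and the Bessel Limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We determine the exponential rates at which a stable cyclic polling system approaches equilibrium. The system has $N\ge2$ queues, Poisson arrivals, and gated, exhaustive or random multi-gated service. Service and switchover times are light-tailed, the total switchover time has positive mean, and either it or every service time has a density. In an explicit half-plane, the poles of the Laplace transform of the transition probabilities are exactly the solutions of a family of explicit scalar equations. They yield an expansion in total variation and do not depend on the order of the queues. If the half-plane contains a nonzero pole, the relaxation rate is the smaller of two explicit numbers. For phase-type distributions this is so at every load, and infinitely many real poles accumulate at the edge of the half-plane. In heavy traffic with fixed switchover times, the real sequence comprises all poles in the half-plane. After scaling it converges, together with its eigenfunctions, to the discrete spectrum of the Bessel process with constant drift. When deterministic switchover times grow with the load, an oscillating mode becomes the slowest one at an explicit threshold.

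\bigskip
\noindent\textbf{Key words.} Polling system, Relaxation time, Spectral representation, Bessel process, Laguerre polynomial, Branching process, Heavy-traffic approximation.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60K25, 60K15, 60J80, 60J60, 47B33.

\section{Introduction}\label{intro}

\citet{Linetsky} found the spectral representation of the Bessel process with constant drift,
\begin{equation}\label{SDE}
dX(t)=\Big(\frac{\nu+1/2}{X(t)}+\mu\Big)dt+dB(t).
\end{equation}
For $\mu<0$ and $\nu>-1/2$ its eigenvalues are
\begin{equation}\label{Bohr}
\frac{\mu^2}{2}\Big(1-\Big(\frac{\nu+1/2}{n+\nu+1/2}\Big)^2\Big),\qquad n\in\N_0 .
\end{equation}
Like the energy levels of the hydrogen atom, they accumulate at the edge of the continuous spectrum. The process is the heavy-traffic limit of the workload in a two-queue polling system with switchover times \citep{CPR}. \citet{Papic} carried the representation over to the process run with an inverse stable clock, computed its correlation structure, and proposed these formulas as a tool for polling systems. They describe the limit, however, and weak convergence on bounded time intervals does not control decay rates as $t\to\infty$. This leaves two questions. How fast does the polling system itself relax, at a given load? And is the sequence \eqref{Bohr} a feature of the queueing system, or only of its limit?

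The stationary theory of polling systems is well developed. It rests on the branching description of \citet{Resing}, from which \citet{vdM} derived stationary heavy-traffic limits. The time-dependent results closest to ours are of two kinds. \citet{CW} and \citet{Vis} treat transient behavior from one cycle to the next. \citet{Takagi} gives real-time Laplace transforms for a single queue with exhaustive service and vacations. Relaxation times of the classical queueing models are reviewed by \citet{BvD}. We know of no earlier exact expression for the relaxation time of a cyclic polling system with several queues.

We answer both questions for Poisson arrivals, under assumptions (A1)--(A3) of Section \ref{model}: stability, exponential moments, and a density for the total switchover time $S$ or for all service times. Let $\psi$ be the Laplace exponent of the net input and $s(u)=\E e^{-uS}$. Let $m_1(u),\dots,m_N(u)$ be the roots of the polynomial \eqref{chi}. We prove that, in an explicit half-plane $\Re z>-\gamma$, the exponentials $e^{zt}$ present in the transition probabilities are exactly those with
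\begin{equation}\label{introrule}
z=\psi(u),\qquad s(u)\,m_1(u)^{k_1}\cdots m_N(u)^{k_N}=1\quad\text{for some }k\in\N_0^N,
\end{equation}
where $u$ lies on the branch specified in Lemma \ref{root}. The relaxation rate, if it is below $\gamma$, is $\min\{\lambda_1,\kappa\}$. Here $\lambda_1$ comes from one real equation, and $\kappa$ comes from the non-real roots of $s(u)=1$. The powers of the largest root $m_1$ produce a sequence $\lambda_n$ which, under a Cram\'er condition, satisfies $\gamma-\lambda_n\sim\mathrm{const}\cdot n^{-2}$ at every load. In heavy traffic with fixed switchover times it converges to \eqref{Bohr}. We do not analyze the region $\Re z\le-\gamma$, which corresponds to the continuous spectrum of \eqref{SDE}.

The proof rests on one observation. If the length of a cycle is included in its branching transform, the resulting map has a fixed point that is known explicitly for every value of the Laplace variable. The other ingredients are classical. Time is attached to the branching process as in \citet{Vatutin}. That the eigenvalues of a composition operator are products of the multipliers at its fixed point is known from \citet{KM}, \citet{Ruelle} and \citet{Mayer}. The passage from transforms to real time adapts the decomposition of \citet{Stone}.

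Section \ref{model} describes the system and the quantities in \eqref{introrule}. Section \ref{spectral} contains the spectral representation, the relaxation time and the accumulating sequence. Section \ref{heavy} applies these results to heavy traffic.

\section{Polling system}\label{model}

A server visits queues $1,\dots,N$, $N\ge2$, in cyclic order, and keeps moving when the system is empty. Queue $i$ has Poisson arrivals of rate $a_i>0$ and service times distributed as $B_i>0$. The switchover from queue $i$ takes a time distributed as $S_i\ge0$. Put $S=\sum_iS_i$ and $r=\E S$.

Each customer present at queue $i$ when a visit starts is generation $0$ of a family. Customers who join queue $i$ during the service of a member of generation $l$ belong to generation $l+1$. Each family receives a copy of a random \emph{depth} $G_i\in\N_0\cup\{\infty\}$, where $\PP(G_i\ge1)>0$. The visit serves exactly the generations $l<G_i$ of each family, in order of arrival. Gated service is $G_i=1$ and exhaustive service is $G_i=\infty$. The multi-gated, binomial-gated and binomial-exhaustive disciplines are also included. All arrival processes, service times, switchover times and depths are independent. Throughout we assume:
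\begin{itemize}
\item[(A1)] $\rho:=\sum_ia_i\E B_i<1$ and $r>0$;
\item[(A2)] $B_1,\dots,B_N$ and $S$ have a finite exponential moment;
\item[(A3)] $S$ has a density, or every $B_i$ has a density.
\end{itemize}

Let $Z(t)=(Q(t),J(t))$, where $Q(t)\in\N_0^N$ is the vector of queue lengths and $J(t)$ records which queue the server is serving or leaving. Under $\PP_x$, a visit to queue $1$ starts at time $0$ with queue lengths $x$. We write $w^x=\prod_iw_i^{x_i}$, $|x|=\sum_ix_i$ and $0^0=1$.

Let $b_i$, $s_i$ and $s$ be the Laplace transforms of $B_i$, $S_i$ and $S$, and let $b=(b_1,\dots,b_N)$. Define
\[
a(w)=\sum_ia_i(1-w_i),\qquad \psi(u)=u-a(b(u)),\qquad \rho_i(u)=a_i\E\big[B_ie^{-uB_i}\big],
\]
so that $\psi'=1-\sum_i\rho_i$. Let $-\theta$ be the infimum of the numbers $v<0$ for which $b(v)$ and $s(v)$ are finite and $\psi'(v)>0$. If $S$ has no density, we require in addition that $\psi(v)>-\sum_ia_i$. Put
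\[
\gamma=-\lim_{v\downarrow-\theta}\psi(v)\in(0,\infty).
\]
When $\psi'(-\theta)=0$, this is the classical decay rate of the $M/G/1$ busy period with the same input.

\begin{lemma}\label{root}
For $\Re z>-\gamma$, the equation $\psi(u)=z$ has exactly one root $u(z)$ with $\Re u>-\theta$. It is holomorphic in $z$, and $\Re u(z)\ge u(\Re z)$. If $z$ is not real, then $|s(u(z))|<s(u(\Re z))$.
\end{lemma}

\begin{proof}
On the half-plane $\Re u>-\theta$ we have $|1-\psi'(u)|\le\sum_i\rho_i(\Re u)<1$, so $\psi$ is injective there. Let $v>-\theta$ be the real number with $\psi(v)=\Re z$. The map $u\mapsto z+a(b(u))$ is a contraction of $\{\Re u\ge v\}$, and its fixed point is the root. Holomorphy follows from $\psi'\neq0$.

If $z$ is not real, neither is $u=u(z)$. If $S$ has a density, then $|s(u)|<s(\Re u)\le s(v)$. If the $B_i$ have densities, then $\psi(v)=\Re\psi(u)<\psi(\Re u)$, and so $|s(u)|\le s(\Re u)<s(v)$.
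\end{proof}

For $\Re u>-\theta$ put
\[
\tau_i(u)=\E\sum_{0\le l<G_i}\rho_i(u)^l .
\]
Thus $\tau_i=1$ for gated service and $\tau_i=1/(1-\rho_i)$ for exhaustive service. Let $A_i(u)$ be the identity matrix with its $i$th row replaced by
\[
\big((1-\tau_i)1_{\{j=i\}}+\tau_i\rho_j\big)_{1\le j\le N},
\]
and let $M(u)=A_1(u)\cdots A_N(u)$. The $i$th diagonal entry of $A_i$ equals $\E\rho_i^{G_i}$. Finally, let $m_1(u),\dots,m_N(u)$ be the roots, with multiplicity, of the monic polynomial
\begin{equation}\label{chi}
\chi_u(\xi)=\frac{1}{\xi-1}\bigg[\xi\prod_{i=1}^N(\xi-1+\tau_i)-\prod_{i=1}^N\big(\xi-1+\tau_i+(\xi-1)\rho_i\tau_i\big)\bigg].
\end{equation}

\begin{lemma}\label{matrix}
\begin{itemize}
\item[i)] The characteristic polynomial of $M(u)$ is $\chi_u$.
\item[ii)] For real $v>-\theta$, the matrix $M(v)$ has an algebraically simple eigenvalue $m(v)\in(0,1)$ with a positive right eigenvector. All other eigenvalues have smaller modulus. The number $m(v)$ is nonincreasing in $v$ and in each $\tau_i$, and $|m_j(u)|\le m(\Re u)$ for all $j$.
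\item[iii)] Regard $M$ as a function of $(\rho_1,\dots,\rho_N)$, with the laws of the depths fixed. At a point with positive coordinates of sum $1$, the number $1$ is a simple eigenvalue, and the others have modulus less than $1$. At distance $d\to0$ from this point, the holomorphic continuation $m$ of this eigenvalue satisfies
\begin{equation}\label{delta}
1-m=\Big(1-\sum_i\rho_i\Big)\Big(\frac1\delta+O(d)\Big),\qquad
\delta=\sum_i\frac{\rho_i}{\tau_i}-\sum_{i<j}\rho_i\rho_j>0,
\end{equation}
where $\delta$ is evaluated at the given point.
\end{itemize}
\end{lemma}

\begin{proof}
i) The claim is a polynomial identity in the $\tau_i$ and $\rho_i$, so we may assume $\tau_i\ne0$. Let $\mathsf R$ be the matrix with entries $\mathsf R_{ij}=\rho_j$, and put
\[
\mathsf P_{ij}=\tau_i^{-1}1_{\{i=j\}}-\rho_j1_{\{i<j\}},\qquad \mathsf Q=\mathsf P+\mathsf R-I .
\]
Given a row vector $x$, let $y_i$ be $\tau_i$ times the $i$th coordinate of $xA_1\cdots A_{i-1}$. Then $y_j/\tau_j=x_j+\rho_j\sum_{i<j}y_i$ and $xM=x+y(\mathsf R-I)$. Hence $x=y\mathsf P$, $xM=y\mathsf Q$, and $M=\mathsf P^{-1}\mathsf Q$.

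Since $\mathsf R$ has rank at most one, $D(t)=\det(\xi\mathsf P-\mathsf Q+t\mathsf R)$ is affine in $t$. For $t=1$ the matrix is triangular with diagonal entries $(\xi-1)/\tau_i+1$. For $t=\xi$ it is triangular with diagonal entries $(\xi-1)/\tau_i+1+(\xi-1)\rho_i$. Now use $D(0)=(\xi D(1)-D(\xi))/(\xi-1)$ and $\det\mathsf P=\prod_i\tau_i^{-1}$.

ii) The matrices $A_i(v)$ are nonnegative. Row $i$ of $A_1\cdots A_l$ is the $i$th unit vector for $l<i$. For $l\ge i$ it is, by induction, positive in every coordinate except possibly the $l$th. So the first $N-1$ columns of $M$ are positive. The last column is zero if $G_N=\infty$ almost surely, and positive otherwise. Apply Perron's theorem to $M$, or in the former case to its leading block of order $N-1$. This gives a simple dominant eigenvalue $m>0$ and a positive right eigenvector $\ell$. Row $i$ of $A_i$ has sum $1-\tau_i\psi'(v)<1$. Hence all row sums of $M$ are less than $1$, and $m<1$.

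The entries of $A_i$ are power series in the $\rho_j$ with nonnegative coefficients. Therefore $|M(u)|\le M(\Re u)$ entrywise, and $M(v)$ is nonincreasing in $v$. For the dependence on $\tau_i$ we use the regular splitting argument of \citet{Varga}. The matrix $(I-\mathsf R)^{-1}\mathsf Q$ is nonnegative and nonincreasing in each $\tau_i$. It has the positive eigenvector $\ell$ with eigenvalue $m/(1-m)$, which is therefore its spectral radius.

iii) At such a point $M$ is stochastic, and the argument in ii) applies. Expanding \eqref{chi} gives
\[
\frac{\chi(1+\eta)}{\prod_i\tau_i}=\Big(1-\sum_i\rho_i\Big)+\big(\delta+O(d)\big)\eta+O(\eta^2).
\]
Since $1/\tau_i\ge1-\rho_i$, we have $\delta\ge\sum_{i<j}\rho_i\rho_j>0$. Substituting $\eta=m-1=O(d)$ proves \eqref{delta}.
\end{proof}

Let $\Sigma$ be the set of all $z$ with $\Re z>-\gamma$ such that
\begin{equation}\label{rule}
s(u(z))\,m_1(u(z))^{k_1}\cdots m_N(u(z))^{k_N}=1
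\end{equation}
for some multi-index $k\in\N_0^N$. For real $u$ we number the roots so that $m_1=m$.

The function $v\mapsto s(v)m(v)^n$ is continuous and strictly decreasing on $(-\theta,\infty)$, and is at most $1$ at $v=0$. We define $u_n$ and $\lambda_n$ by
\begin{equation}\label{lambda}
s(u_n)\,m(u_n)^n=1,\qquad \lambda_n=-\psi(u_n),\qquad n\in\N_0 .
\end{equation}
If there is no such root, we set $\lambda_n=\gamma$. In particular, $\lambda_0=0$ and $\lambda_1>0$.

\begin{lemma}\label{location}
If $z\in\Sigma$ solves \eqref{rule} with $|k|\ge n$, then $u_n$ exists, and either $z=-\lambda_n$ or $\Re z<-\lambda_n$. At $z=0$, and at $z=-\lambda_1$ when $\lambda_1<\gamma$, exactly one multi-index solves \eqref{rule}.
\end{lemma}

\begin{proof}
Put $v=u(\Re z)$. Lemmas \ref{root} and \ref{matrix} give $1\le s(v)m(v)^n$, with strict inequality if $z$ is not real. This proves the first claim. The second holds because $m$ is simple, strictly dominant and less than $1$.
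\end{proof}

\section{Spectrum of the polling system}\label{spectral}

\subsection{Spectral representation of the transition probabilities}

We need two lemmas about a single cycle. Let $C$ be the length of the first cycle and $X'$ the vector of queue lengths at its end. Put
\[
K(x,y,dt)=\PP_x(X'=y,\ C\in dt),\qquad K_z(x,y)=\int e^{-zt}K(x,y,dt).
\]
Fix $v\in(-\theta,0)$, and define
\[
h(x)=b(v)^x\ge1,\qquad \Omega=\{w\in\C^N:\ |w_i|<b_i(v)\text{ for all }i\}.
\]

\begin{lemma}\label{cycle}
For $\Re z\ge\psi(v)$ and $w\in\overline\Omega$,
\begin{equation}\label{branch}
\E_x\big[e^{-zC}w^{X'}\big]=g(z,w)\,f(z,w)^x,
\end{equation}
where $g$ and $f=(f_1,\dots,f_N)$ are holomorphic in the interior of this set. With $u=u(z)$,
\begin{equation}\label{fixed}
f(z,b(u))=b(u),\qquad g(z,b(u))=s(u).
\end{equation}
If $\Re z>\psi(v)$, then $b(u)\in\Omega$, and the Jacobian $D_wf(z,b(u))$ has characteristic polynomial $\chi_u$. For real $u$ it is conjugate to $M(u)$ by a positive diagonal matrix. Finally, for $c<-\psi(v)$,
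\begin{equation}\label{summable}
\sum_{x,y}\frac{h(y)}{h(x)}\int e^{ct}K(x,y,dt)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Consider one family at queue $i$. Let $T_i$ be the service time it receives during the visit. Let the vector $Y_i$ count its unserved members and the arrivals to the other queues during that service. Put $\phi_i(z,w)=\E[e^{-zT_i}w^{Y_i}]$ and
\begin{equation}\label{beta}
\beta_i(y)=b_i\Big(z+a_i(1-y)+\sum_{j\ne i}a_j(1-w_j)\Big).
\end{equation}
For $|y|\le b_i(v)$ the argument of $b_i$ has real part at least $v$. So $\beta_i$ maps this disc into itself, with Lipschitz constant $\rho_i(v)<1$.

Conditioning on the first service shows that, given $G_i=l<\infty$, the transform of the family is the iterate $\beta_i^{\circ l}(w_i)$. Given $G_i=\infty$, the family is almost surely finite, and its transform is $\lim_l\beta_i^{\circ l}(0)$, the fixed point of $\beta_i$. Here one uses monotone convergence at $(\psi(v),b(v))$ and then dominated convergence. In particular, $|\phi_i|\le b_i(v)$.

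Let $F_i$ be the map of $\overline\Omega$ that replaces $w_i$ by $\phi_i(z,w)$. Distinct families are independent. Conditioning backwards through the cycle therefore gives \eqref{branch} with
\[
f=F_1\circ\dots\circ F_N,\qquad g(z,w)=\prod_{i=1}^Ns_i\big(z+a(F_{i+1}\circ\dots\circ F_N(w))\big).
\]

By Lemma \ref{root}, $b(u)\in\overline\Omega$, and $b(u)\in\Omega$ if $\Re z>\psi(v)$. Since $z+a(b(u))=u$, the point $b_i(u)$ is fixed by $\beta_i$ when $w=b(u)$. So every $F_i$ fixes $b(u)$, and \eqref{fixed} follows. At this point $\beta_i'=\rho_i(u)$ and $\partial_{w_j}\beta_i=\rho_i(u)a_j/a_i$ for $j\neq i$. Thus
\[
\partial_{w_j}\phi_i=(1-\tau_i)1_{\{j=i\}}+\tau_i\rho_ia_j/a_i .
\]
For real $u$ this says that $DF_i=\Delta A_i\Delta^{-1}$, where $\Delta=\operatorname{diag}(\rho_i/a_i)$. Hence $D_wf=\Delta M\Delta^{-1}$. The equality of characteristic polynomials extends to complex $z$ by holomorphy.

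Finally, $\PP(T_i>0)>0$, so
\[
f_i(-c,b(v))\le\phi_i(-c,b(v))<\phi_i(\psi(v),b(v))=b_i(v).
\]
The sum in \eqref{summable} is therefore the convergent geometric series $g(-c,b(v))\sum_xf(-c,b(v))^x/b(v)^x$.
\end{proof}

Let $\ell^1(h)$ be the space of row vectors $p$ with $\sum_x|p(x)|h(x)<\infty$. By \eqref{summable}, the operators $K_z$, $\Re z>\psi(v)$, are norm limits of finite matrices on $\ell^1(h)$. They are thus compact, and they depend holomorphically on $z$. Identify $p$ with its generating function $P(w)=\sum_xp(x)w^x$, which is holomorphic on $\Omega$. Then $K_z$ acts by $P\mapsto g(z,\cdot)\,P(f(z,\cdot))$.

\begin{lemma}\label{eigen}
Let $\Re z>\psi(v)$ and $u=u(z)$. The nonzero eigenvalues of $K_z$ are the nonzero numbers among $s(u)\prod_jm_j(u)^{k_j}$, $k\in\N_0^N$. The algebraic multiplicity of each is at most the number of $k$ that produce it.

The eigenvalue indexed by $k$ has a right eigenfunction $\Psi(x)=\Lambda(w^x)$, where $\Lambda$ is a linear functional of the Taylor polynomial of order $|k|$ at $b(u)$. In particular, $\Psi(x)$ is $b(u)^x$ times a polynomial of degree at most $|k|$.
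\end{lemma}

\begin{proof}
Let $\mathcal T_dP$ be the Taylor polynomial of order $d$ of $P$ at $b(u)$. The map $\mathcal T_d$ is continuous on $\ell^1(h)$ and onto the polynomials of degree at most $d$. Because $f$ fixes $b(u)$, it intertwines $K_z$ with an operator $K^{(d)}$ on these polynomials. This operator is block triangular with respect to the order of vanishing at $b(u)$. On homogeneous polynomials in $w-b(u)$, its diagonal blocks are $s(u)$ times composition with $D_wf(z,b(u))$. Putting this Jacobian in triangular form shows that the eigenvalues of $K^{(d)}$, with multiplicity, are $s(u)\prod_jm_j^{k_j}$ for $|k|\le d$.

If $\Lambda$ is an eigenfunctional of $K^{(d)}$, then $\Lambda\circ\mathcal T_d$ is a nonzero eigenfunctional of $K_z$. By compactness, a nonzero eigenvalue of the adjoint is an eigenvalue of $K_z$. Conversely, the generalized eigenspace of a nonzero eigenvalue of $K_z$ is finite-dimensional. A holomorphic function on $\Omega$ is determined by its Taylor series, so $\mathcal T_d$ is injective on that space for large $d$. The space therefore embeds in the corresponding generalized eigenspace of $K^{(d)}$.
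\end{proof}

We can now prove the main result. Below, $\|\cdot\|$ applied to a measure is the $\ell^1$ norm on the countable state space of $Z$.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. The Laplace transforms of $t\mapsto\PP_x(Z(t)\in\cdot)$, $x\in\N_0^N$, extend meromorphically to $\Re z>-\gamma$. The set of their poles, taken over all $x$, is exactly $\Sigma$. Moreover:
\begin{itemize}
\item[i)] Let $0<c<\gamma$. Only finitely many points of $\Sigma$ satisfy $\Re z\ge-c$. If none has real part $-c$, there is a constant $C_c$ such that, for all $x$ and $t\ge0$,
\begin{equation}\label{expansion}
\bigg\|\PP_x(Z(t)\in\cdot)-\sum_{z\in\Sigma,\ \Re z>-c}e^{zt}p_z(x,t)\bigg\|\le C_c^{1+|x|}e^{-ct}.
\end{equation}
Here $p_z(x,t)$ is a polynomial in $t$ with coefficients in $\ell^1$, and it does not depend on $c$. The term $p_0(x,t)$ is a probability measure $\bpi$ that depends on neither $x$ nor $t$.
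\item[ii)] Suppose that exactly one multi-index solves \eqref{rule} at $z_0\in\Sigma$, and let $\Psi$ be the eigenfunction given by Lemma \ref{eigen}. Then $z_0$ is a pole for every $x$ with $\Psi(x)\ne0$. If in addition $z_0=-\lambda_n$, the pole is simple. In that case, writing $\Psi=\Psi_n$,
\[
p_{-\lambda_n}(x,t)=\Psi_n(x)\,\bpi_n\qquad\text{for some }\bpi_n\in\ell^1\setminus\{0\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Given $c$, choose $v\in(-\theta,0)$ with $c<-\psi(v)$.

\emph{Step 1: the transform.} Put $U=\sum_{l\ge0}K^{*l}$ and $H(y,\cdot,t)=\PP_y(Z(t)\in\cdot,\ C>t)$. Decomposing at the last start of a cycle gives
\[
\PP_x(Z(t)\in\cdot)=(U*H)(x,\cdot,t).
\]
By \eqref{branch} and \eqref{fixed},
\begin{equation}\label{Hbound}
\|H(y,\cdot,t)\|=\PP_y(C>t)\le e^{\psi(v)t}\,\E_y\big[e^{-\psi(v)C}h(X')\big]=s(v)h(y)e^{\psi(v)t}.
\end{equation}
So the Laplace transform $H_z:\ell^1(h)\to\ell^1$ is holomorphic for $\Re z>\psi(v)$ and bounded for $\Re z\ge-c$.

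For real $z>0$, Lemma \ref{eigen} shows that $K_z$ has spectral radius $s(u(z))<1$. The transform of $U*H$ for $\Re z>0$ is therefore $(I-K_z)^{-1}H_z$. We now use the analytic Fredholm theorem \citep{Steinberg}. It states that if $K_z$ is a holomorphic family of compact operators on a connected open set, and $I-K_z$ is invertible at one point, then $(I-K_z)^{-1}$ is meromorphic. By Lemma \ref{eigen}, its poles in $\Re z>\psi(v)$ are exactly the points of $\Sigma$ there.

\emph{Step 2: splitting the kernel.} Matrices $R$ of complex measures on $[0,\infty)$ with finite norm
\[
\|R\|_c=\sup_x\frac1{h(x)}\sum_yh(y)\int e^{ct}|R|(x,y,dt)
\]
form a Banach algebra under convolution. If $S$ has a density, put $K^0=0$. Otherwise let $K^0$ be the part of $K$ that comes from cycles in which nobody is served.

The kernel $K-K^0$ is absolutely continuous in $t$. Indeed, $C$ is one of the countably many sums formed by $S$ and the first $l_i$ service times at each queue $i$. By (A3), each of these sums that contributes to $K-K^0$ has a density.

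Next, $I-K^0$ is invertible in the algebra. We may suppose that $S$ has no density, so that $c<\gamma\le\sum_ia_i$. The operator $K^0_{-c}$ is compact by \eqref{summable}, and $K^0_{-c}(x,y)=0$ unless $y\ge x$ coordinatewise. Evaluating an eigenvector at a minimal point of its support shows that every eigenvalue is a diagonal entry. These entries are at most $\E e^{(c-\sum_ia_i)S}<1$. So $K^0_{-c}$ has spectral radius less than $1$. By positivity, $\|(K^0)^{*l}\|_c$ is the operator norm of $(K^0_{-c})^l$, and the Neumann series converges.

By \eqref{summable}, we can approximate $K-K^0$ in $\|\cdot\|_c$ by a matrix $K'$ with finitely many nonzero entries, each having a density in $C_c^\infty(0,\infty)$. If the approximation is close enough, $I-(K-K')$ has an inverse $R$ with $\|R\|_c<\infty$. The transforms then satisfy
\[
I-K_z=(I-K'_zR_z)R_z^{-1},\qquad \|K'_z\|=O(|z|^{-2})\qquad(\Re z\ge-c).
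\]
Hence $I-K_z$ is invertible for large $|z|$ in this half-plane, which therefore contains only finitely many points of $\Sigma$. Moreover,
\[
W_z:=(I-K_z)^{-1}-R_z=(I-K_z)^{-1}K_z'R_z=O(|z|^{-2}).
\]

\emph{Step 3: inversion.} The function $W_z$ is the transform of $U-R$, and it is integrable on the line $\Re z=1$. So $U-R$ has a density that is continuous on the whole real line and vanishes for $t\le0$. Its convolution with $H$ is continuous as well. Thus, for every $t\ge0$,
\[
(U*H)(t)=(R*H)(t)+\frac1{2\pi\ii}\int_{\Re z=1}e^{zt}W_zH_z\,dz .
\]
By \eqref{Hbound}, row $x$ of the first term has norm $O(h(x)e^{-ct})$. Move the contour to $\Re z=-c$, where the integral obeys the same bound. Since $R_zH_z$ is holomorphic for $\Re z>-c$, the residues collected are those of $e^{zt}(I-K_z)^{-1}H_z$. This proves \eqref{expansion}.

\emph{Step 4: no pole cancels.} Let $z_0\in\Sigma$, and let $L\ne0$ be the leading Laurent coefficient of $(I-K_z)^{-1}$ at $z_0$. Then $LK_{z_0}=L=K_{z_0}L$. Let $p$ be any nonzero row of $L$. It suffices to show that $pH_{z_0}\ne0$.

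Choose $i$ with $\PP(S_i>0)>0$, and let $t_i$ be the time at which the first visit to queue $i$ ends. Put
\[
P_i(w)=\sum_xp(x)\,\E_x\big[e^{-z_0t_i}w^{Q(t_i)}\big],\qquad w\in\Omega .
\]
The generating function of $pK_{z_0}=p$ contains the factor $P_i(F_{i+1}\circ\dots\circ F_N(w))$. So $P_i$ is not identically zero. The restriction of $pH_{z_0}$ to the states in which the server is leaving queue $i$ has generating function
\[
P_i(w)\int_0^\infty e^{-(z_0+a(w))t}\,\PP(S_i>t)\,dt .
\]
Both factors are holomorphic on $\Omega$, and neither is identically zero. Hence $pH_{z_0}\neq0$.

\emph{Step 5: simple eigenvalues.} Under the hypothesis of ii), the eigenvalue $1$ of $K_{z_0}$ is algebraically simple. So $L(x,y)=\Psi(x)p(y)$ with $p\ne0$, and Step 4 applies to each row with $\Psi(x)\ne0$.

For $z$ near $z_0$, the operator $K_z$ has a single eigenvalue $\xi(z)$ near $1$, with a holomorphic spectral projection $\Pi_z$. The difference $(I-K_z)^{-1}-\Pi_z/(1-\xi(z))$ is holomorphic. If $z_0=-\lambda_n$, Lemma \ref{eigen} identifies $\xi(z)$ as $s(u(z))m(u(z))^n$. Since $s'<0$ and $m'\le0$ on the real axis, $\xi'(z_0)\neq0$. The pole is therefore simple, which proves ii).

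By Lemma \ref{location}, this applies to $z_0=0$ with $\Psi_0=1$, and all other points of $\Sigma$ have negative real part. So $\PP_x(Z(t)\in\cdot)$ converges in norm to $\bpi:=\bpi_0$, which is thus a probability measure.
\end{proof}

\subsection{Relaxation time of the polling system}

With the convention $\inf\emptyset=\infty$, define
\[
\kappa=\inf\{-\Re\psi(u):\ s(u)=1,\ u\ne0,\ \Re u>-\theta\},\qquad \omega=\min\{\lambda_1,\kappa\}\le\gamma .
\]
The equation $s(u(z))=1$ also appears in the transforms of the $M/G/1$ queue with multiple vacations \citep{Takagi}. The number $\kappa$ does not involve the service disciplines.

\begin{theorem}\label{relax}
Assume \textup{(A1)--(A3)}, and put $d_x(t)=\|\PP_x(Z(t)\in\cdot)-\bpi\|$.
\begin{itemize}
\item[i)] We have $\omega>0$ and, for every $x$,
\[
\limsup_{t\to\infty}t^{-1}\log d_x(t)\le-\omega .
\]
If $\omega<\gamma$, equality holds for the initially empty system, so the relaxation time is exactly $1/\omega$.
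\item[ii)] If $\lambda_1<\min\{\kappa,\gamma\}$, then $e^{\lambda_1t}d_x(t)$ converges. The limit is positive for all but finitely many $x$.
\item[iii)] The set $\Sigma$ and the numbers $\lambda_n$ and $\omega$ do not depend on the order of the queues. They depend on the switchover times only through the law of $S$. Making a depth $G_i$ stochastically larger cannot decrease $\lambda_n$ or $\omega$. In particular, exhaustive service maximizes $\omega$ among the disciplines considered here.
\end{itemize}
\end{theorem}

\begin{proof}
A nonzero point of $\Sigma$ has real part at most $-\kappa$ if $k=0$. By Lemma \ref{location}, it has real part at most $-\lambda_1$ if $k\ne0$. If $\omega<\gamma$, the finiteness in Theorem \ref{main} shows that some nonzero point of $\Sigma$ has real part $-\omega$. Hence $\omega>0$, and the upper bound follows from \eqref{expansion}.

For equality it suffices to find a pole on the line $\Re z=-\omega$ for $x=0$. Indeed, faster decay would make the transform of $\PP_0(Z(t)\in\cdot)-\bpi$ holomorphic on that line. If $\kappa<\lambda_1$, the points of $\Sigma$ on the line solve \eqref{rule} only with $k=0$. Their eigenfunction $b(u)^x$ equals $1$ at $x=0$, so Theorem \ref{main} ii) applies.

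If $\lambda_1\le\kappa$, take $z=-\lambda_1$. Let $\ell$ be a positive right eigenvector of $D_wf(z,b(u_1))$ for the eigenvalue $m(u_1)$. By \eqref{fixed}, the chain rule and $s(u_1)m(u_1)=1$, the functional $P\mapsto(\partial_\ell P-c_1P)(b(u_1))$ is invariant under $K_z$ when
\[
c_1=\frac{\partial_\ell g(z,b(u_1))}{s(u_1)-1}.
\]
The power series $g(z,\cdot)$ has nonnegative coefficients. It is not constant, because customers can join queue $1$ during the switchovers. Thus $c_1>0$, and
\[
\Psi_1(x)=b(u_1)^x\bigg(\sum_i\frac{\ell_ix_i}{b_i(u_1)}-c_1\bigg).
\]
This function is nonzero at $x=0$ and has only finitely many zeros, which proves i). Under the hypothesis of ii), every point of $\Sigma$ other than $0$ and $-\lambda_1$ has real part less than $-\lambda_1$. So $e^{\lambda_1t}d_x(t)\to|\Psi_1(x)|\,\|\bpi_1\|$.

For iii), note that $\psi$ and \eqref{chi} are symmetric in the queues. A stochastically larger depth does not decrease $\tau_i(v)$, and so does not increase $m(v)$, by Lemma \ref{matrix}. It leaves $\theta$, $\gamma$ and $\kappa$ unchanged. The claim now follows from \eqref{lambda}.
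\end{proof}

\subsection{The accumulating sequence of eigenvalues}

The next result shows that $\omega<\gamma$ in the usual situations, and that a sequence like \eqref{Bohr} is present without any passage to a limit.

\begin{theorem}\label{rydberg}
Assume \textup{(A1)--(A3)}, and suppose that $\psi'(v)\to0$ or $s(v)\to\infty$ as $v\downarrow-\theta$. This holds in particular if the $B_i$ and $S$ have phase-type densities. Then all the points $-\lambda_n$ are poles, and
\[
0=\lambda_0<\lambda_1<\lambda_2<\dots<\gamma,\qquad\lambda_n\to\gamma .
\]
If moreover $b$ and $s$ are finite in a neighborhood of $-\theta$, then
\begin{equation}\label{rydconst}
\gamma-\lambda_n=\frac{\delta_\theta^2\,(\log s(-\theta))^2}{2\psi''(-\theta)}\cdot\frac1{n^2}+O(n^{-3}),
\end{equation}
where $\delta_\theta$ is the constant in \eqref{delta} at the point $(\rho_i(-\theta))_i$.
\end{theorem}

\begin{proof}
If $\psi'(v)\to0$, then $m(v)\to1$ by Lemma \ref{matrix} iii), while $s(v)$ increases to a limit greater than $1$. If $s(v)\to\infty$, we use $m(v)\ge m(0)>0$. In both cases $s(v)m(v)^n>1$ near $-\theta$, so $u_n$ exists for every $n$. Since $m<1$ on $(-\theta,\infty)$, the $u_n$ decrease strictly to $-\theta$. A phase-type transform has a pole at its abscissa of convergence. In that case, as $v$ decreases, $\psi'$ reaches $0$ before any $b_i$ becomes infinite, unless $s$ diverges first.

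For \eqref{rydconst}, note that now $\psi'(-\theta)=0$, and put $\zeta_n=\theta+u_n$. By \eqref{delta}, equation \eqref{lambda} reads
\[
n\big(\psi''(-\theta)\zeta_n/\delta_\theta+O(\zeta_n^2)\big)=\log s(-\theta)+O(\zeta_n).
\]
Solve this for $\zeta_n$, and insert the result in $\gamma-\lambda_n=\psi''(-\theta)\zeta_n^2/2+O(\zeta_n^3)$.
\end{proof}

\begin{cor}\label{explicit}
Suppose that the service times have phase-type densities and that $S$ is a sum of at most four independent exponential variables. Then the relaxation time is exactly $1/\lambda_1$ at every load $\rho<1$.
\end{cor}

\begin{proof}
For non-real $u$ with $\Re u>-\theta$, the function $1/s(u)$ is a product of at most four factors. Their arguments are nonzero, have the same sign, and are less than $\pi/2$ in modulus. So $s(u)\ne1$ and $\kappa=\infty$. Apply Theorems \ref{relax} and \ref{rydberg}.
\end{proof}

\begin{remark}
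For two exhaustive queues the only nonzero root of \eqref{chi} is $\rho_1\rho_2/((1-\rho_1)(1-\rho_2))$, and \eqref{rule} becomes
\[
s(u)\bigg(\frac{\rho_1(u)\rho_2(u)}{(1-\rho_1(u))(1-\rho_2(u))}\bigg)^n=1 .
\]
For example, let $a_1=a_2=\rho/2$, and let all service and switchover times be exponential with mean $1$. The relaxation rate is then $(1-p)(p-\rho)/p$, where $p=1+u_1$ is the root of $2p^3-\rho p-\rho=0$ in $(\sqrt\rho,1)$. It is strictly below the $M/M/1$ rate $\gamma=(1-\sqrt\rho)^2$.
\end{remark}

\section{Application to heavy traffic}\label{heavy}

Fix the laws of the $B_i$ and $G_i$, and let
\[
a_i=(1-\eps)\hat a_i,\qquad \sum_i\hat a_i\E B_i=1,\qquad \sigma^2=\sum_i\hat a_i\E B_i^2 .
\]
Let $\delta$ be the constant in \eqref{delta} at the point $(\hat a_i\E B_i)_i$, and put $q=r\delta/\sigma^2$. Consider the diffusion
\begin{equation}\label{V}
dV(t)=\Big(\frac{r\delta}{V(t)}-1\Big)dt+\sigma\,dB(t).
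\end{equation}
For two exhaustive queues, $\delta$ is the product of the two loads, and \eqref{V} is the workload limit of \citet{CPR}. The process $V/\sigma$ solves \eqref{SDE} with $\mu=-1/\sigma$ and $\nu=q-1/2$. Its eigenvalues \eqref{Bohr} and its eigenfunctions, written in the variable $y=V$, are
\[
\hat\lambda_n=\frac1{2\sigma^2}\Big(1-\frac{q^2}{(n+q)^2}\Big),\qquad
\Phi_n(y)=\exp\Big(\frac{ny}{\sigma^2(n+q)}\Big)L_n^{2q-1}\Big(\frac{2qy}{\sigma^2(n+q)}\Big),
\]
where $L_n^{2q-1}$ is the generalized Laguerre polynomial. The next theorem recovers both from the queueing system. Its proof does not use any diffusion limit.

\begin{theorem}\label{bessel}
Fix the laws of the switchover times as well, and assume \textup{(A1)--(A3)} for $0<\eps<1$. For all sufficiently small $\eps$:
\begin{itemize}
\item[i)] $\Sigma=\{-\lambda_n:n\in\N_0\}$, each of these poles satisfies the hypothesis of Theorem \ref{main} ii), and the relaxation time is $1/\lambda_1$;
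\item[ii)] uniformly in $n\in\N_0$,
\[
\gamma-\lambda_n=\frac{\eps^2}{2\sigma^2}\,\frac{q^2}{(n+q)^2}\,(1+O(\eps)).
\]
In particular, $\lambda_n=\eps^2\hat\lambda_n(1+O(\eps))$ uniformly in $n\ge1$.
\end{itemize}
Moreover, for each fixed $n$:
\begin{itemize}
\item[iii)] if $\eps\sum_ix_i^\eps\,\E B_i\to y\in[0,\infty)$ as $\eps\downarrow0$, then $\Psi_n(x^\eps)/\Psi_n(0)\to\Phi_n(y)/\Phi_n(0)$.
\end{itemize}
\end{theorem}

\begin{proof}
The functions $\psi$ and $m$ are holomorphic in $(\eps,u)$ near $(0,0)$. There we have $\psi'(0)=\eps$ and, using \eqref{delta},
\begin{equation}\label{local}
\psi''=\sigma^2+O(|u|+\eps),\qquad(\log m)'=-\frac{\sigma^2}{\delta}+O(|u|+\eps),\qquad(\log s)'=-r+O(|u|).
\end{equation}
For small $\eps$ it follows that $\psi'(-\theta)=0$, $m(-\theta)=1$ and $\theta=\eps/\sigma^2+O(\eps^2)$. Also $\gamma=O(\eps^2)$. Theorem \ref{rydberg} shows that all the $u_n$ exist.

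i) Let $z\in\Sigma$ and $u=u(z)$. All estimates below are uniform in $z$ and in the multi-index. Since $|m_j(u)|<1$, equation \eqref{rule} forces $|s(u)|\ge1$, so $-\theta<\Re u\le0$. Consequently $s(u)-s(\ii\Im u)\to0$ and $b(u)-b(\ii\Im u)\to0$ as $\eps\to0$.

If $S$ has a density, we get $|s(\ii\Im u)|\to1$. If the $B_i$ have densities, the inequality $\Re\psi(u)>-\gamma$ gives $\sum_ia_i(1-\Re b_i(u))<\gamma$, and so $\Re b_i(\ii\Im u)\to1$. The characteristic function of a density is bounded in modulus away from $1$ outside any neighborhood of $0$. In both cases, therefore, $u\to0$.

Near $(\eps,u)=(0,0)$, the roots of $\chi_u$ other than $m_1=m$ are bounded in modulus away from $1$. Also $|s(u)|\le s(-\theta)\to1$. So \eqref{rule} can hold only with $k=(n,0,\dots,0)$.

Put $\zeta=u+\theta$, so that $\Re\zeta>0$. We have $z+\gamma=\sigma^2\zeta^2(1+o(1))/2$, and this number has positive real part. Hence $|\arg\zeta|\le\pi/3$ for small $\eps$. Define
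\[
\Gamma_n(\zeta)=\log s(-\theta)-\log s(\zeta-\theta)-n\log m(\zeta-\theta).
\]
Then $\Gamma_n(0)=0$, and by \eqref{local}, uniformly in $n$,
\begin{equation}\label{Gamma}
\Gamma_n'(\zeta)=(r+n\sigma^2/\delta)\big(1+O(|\zeta|+\eps)\big).
\end{equation}
Thus $|\arg\Gamma_n(\zeta)|\le2\pi/5$. Equation \eqref{rule} says that $\Gamma_n(\zeta)=\log s(-\theta)+2\pi\ii l$ for some integer $l$. Since $\log s(-\theta)\to0$, the bound on the argument forces $l=0$. By \eqref{Gamma}, $\Gamma_n$ is injective on a small disc that depends on neither $n$ nor $\eps$. Hence $\zeta=\theta+u_n$ and $z=-\lambda_n$. The multi-index is unique because the $\lambda_n$ are distinct. In particular $\kappa\ge\gamma$, and Theorem \ref{relax} completes the proof of i).

ii) We have $0<\theta+u_n\le\theta$ and $\log s(-\theta)=r\theta(1+O(\eps))$. So \eqref{Gamma} gives, uniformly in $n$,
\begin{equation}\label{un}
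\theta+u_n=\frac{\eps}{\sigma^2}\,\frac q{n+q}\,(1+O(\eps)).
\end{equation}
Now use $\gamma-\lambda_n=\sigma^2(\theta+u_n)^2(1+O(\eps))/2$. The case $n=0$ gives the asymptotics of $\gamma$.

iii) Put
\[
\hat u=-\frac{n}{\sigma^2(n+q)},\qquad\hat\psi(t)=t+\frac{\sigma^2t^2}{2}.
\]
Then $u_n=\eps\hat u+O(\eps^2)$ by \eqref{un}, and $\psi(\eps t)=\eps^2\hat\psi(t)+O(\eps^3)$ for bounded $t$.

Since $N\ge2$, each load $\hat a_i\E B_i$ is less than $1$. For $(\eps,z,w)$ near $(0,0,\one)$, the map \eqref{beta} is therefore a contraction of a fixed disc of radius slightly larger than $1$. So $f$ and $g$ extend holomorphically to a neighborhood of $(0,0,\one)$, and \eqref{fixed} holds there with $z=\psi(u)$. Differentiating it at $u=0$ gives
\begin{equation}\label{diff}
\eps\,\partial_zf+(D_wf)\,b'(0)=b'(0).
\end{equation}

Let $M_0$ be the Jacobian $D_wf$ at $(0,0,\one)$. By Lemma \ref{matrix} iii) and \eqref{diff}, we can write $\C^N=\C b'(0)\oplus\mathcal H$, where $M_0$ fixes $b'(0)$ and has spectral radius less than $1$ on the invariant subspace $\mathcal H$. Multiply \eqref{diff} by the left Perron eigenvector of $D_wf$, divide by $\eps$, and let $\eps\downarrow0$. This shows that the component of $\partial_zf(0,0,\one)$ along $b'(0)$ is $\lim(1-m(0))/\eps=1/\delta$.

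Use local coordinates $w=b(u)+\eta'$ with $\eta'\in\mathcal H$. By \eqref{fixed}, the map $f$ has the form
\[
(u,\eta')\mapsto(u,0)+(z-\psi(u))\,\mathsf a+\mathsf b\,\eta'
\]
with holomorphic coefficients $\mathsf a$ and $\mathsf b$. At the base point, the first component of $\mathsf a$ is $1/\delta$, and $\mathsf b\,\eta'=(0,M_0\eta')$. Likewise, $g=s(u)+O(|z-\psi(u)|+|\eta'|)$.

Now take $z=-\lambda_n$, and rescale by $u=u_n+\eps t$ and $\eta'=\eps\eta$. Uniformly for bounded $(t,\eta)$, the map $f$ and the weight $g$ become
\begin{align*}
t&\mapsto t-\frac\eps\delta\big(\hat\lambda_n+\hat\psi(\hat u+t)\big)+O(\eps|\eta|+\eps^2),\qquad \eta\mapsto M_0\eta+O(\eps),\\
g&=1-\eps r(\hat u+t)+O(\eps|\eta|+\eps^2).
\end{align*}

By Lemma \ref{eigen}, $\Psi_n(x)=\Lambda_\eps(w^x)$. Here $\Lambda_\eps$ is a functional of the Taylor polynomial of order $n$ at $(t,\eta)=(0,0)$, and $\Lambda_\eps(g\cdot P\circ f)=\Lambda_\eps(P)$. Normalize $\Lambda_\eps$ to have norm one on this finite-dimensional space. Pass to a subsequence along which $\Lambda_\eps\to\Lambda\ne0$ and $\eps x^\eps$ converges.

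In the limit, $\Lambda(P(t,M_0\eta))=\Lambda(P)$. Iterating this identity gives $\Lambda(P)=\Lambda(P(t,0))$. For an entire function $P$ of $t$ alone, divide $\Lambda_\eps(g\cdot P\circ f-P)=0$ by $\eps$ and let $\eps\to0$. By Cauchy's estimates the Taylor coefficients stay bounded, and $\Lambda$ annihilates the terms that vanish at $\eta=0$. We obtain
\[
\Lambda\Big(\delta^{-1}\big(\hat\lambda_n+\hat\psi(\hat u+t)\big)P'(t)+r(\hat u+t)P(t)\Big)=0 .
\]
Choose $P(t)=e^{-(\hat u+t)y}$. The entire function $\Phi(y)=\Lambda(e^{-(\hat u+t)y})$ is not identically zero, since $\Lambda\ne0$. It satisfies
\[
\frac{\sigma^2}2\,y\,\Phi''+(r\delta-y)\,\Phi'+\hat\lambda_n\,y\,\Phi=0 .
\]
The recursion for the Taylor coefficients shows that an entire solution of this equation is determined by its value at $0$. By Laguerre's equation, $\Phi_n$ is such a solution. Hence $\Phi(0)\ne0$ and $\Phi/\Phi(0)=\Phi_n/\Phi_n(0)$.

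Finally, in the rescaled coordinates $w^{x^\eps}$ converges locally uniformly to a function whose restriction to $\eta=0$ is $e^{-(\hat u+t)y}$. So $\Psi_n(x^\eps)\to\Phi(y)$ and $\Psi_n(0)\to\Phi(0)$. The limit of the ratio does not depend on the subsequence, which proves iii).
\end{proof}

The diffusion \eqref{V} retains no information about the position of the server. When the switchover times are long and regular, this position can be the slowest variable. Note that the gap $\eps^2\hat\lambda_1$ predicted by \eqref{V} is asymptotic to $\eps^2/(\delta r)$ as $r\to\infty$.

\begin{theorem}\label{transition}
Suppose that the $B_i$ have densities and finite exponential moments, and that $S=r$ is deterministic. Then, at every load $\rho<1$,
\begin{equation}\label{kappadet}
\kappa=\inf_{l\ge1}\sum_ia_i\,\E\big[1-\cos(2\pi lB_i/r)\big].
\end{equation}
If $\eps\downarrow0$ and $r\to\infty$, at any relative speed, the relaxation rate satisfies
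\[
\omega\sim\min\Big\{\frac{\eps^2}{\delta r},\ \frac{2\pi^2\sigma^2}{r^2}\Big\}.
\]
If $\limsup r\eps^2<2\pi^2\sigma^2\delta$, the slowest nonconstant mode is eventually real, and $\omega\sim\eps^2\hat\lambda_1$. If $\liminf r\eps^2>2\pi^2\sigma^2\delta$, the slowest modes are eventually non-real, and $\limsup\omega/(\eps^2\hat\lambda_1)<1$.
\end{theorem}

\begin{proof}
The roots of $e^{-ru}=1$ are $2\pi\ii l/r$ for integers $l$, which gives \eqref{kappadet}. The function $y\mapsto\sum_i\hat a_i\E[1-\cos yB_i]$ is asymptotic to $\sigma^2y^2/2$ at $0$. It is bounded away from zero outside any neighborhood of $0$. Hence $\kappa\sim2\pi^2\sigma^2/r^2$.

The number $\theta$ does not depend on $r$. For small $\eps$ we have $\psi'(-\theta)=0$, so $u_1$ exists and $\omega\le\lambda_1<\gamma$. By \eqref{lambda} and \eqref{delta},
\[
-ru_1=-\log m(u_1)\sim\psi'(u_1)/\delta,\qquad 0<\psi'(u_1)\le\eps .
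\]
Thus $u_1=O(\eps/r)=o(\eps)$, and $\psi'\sim\eps$ on $[u_1,0]$. It follows that $u_1\sim-\eps/(\delta r)$ and $\lambda_1\sim\eps^2/(\delta r)$. The poles $\psi(2\pi\ii l/r)$, $l\neq0$, are not real, by Lemma \ref{root}. The remaining claims now follow from Theorem \ref{relax} and Lemma \ref{location}.
\end{proof}

\begin{remark}
\citet{Papic} models interruptions of the whole system by an independent inverse stable subordinator $E(t)$ of index $\alpha\in(0,1)$. For $Z(E(t))$, a term $\Psi_n(x)\bpi_ne^{-\lambda_nt}$ of \eqref{expansion} becomes $\Psi_n(x)\bpi_n\mathcal E_\alpha(-\lambda_nt^\alpha)$, where $\mathcal E_\alpha$ is the Mittag-Leffler function. The density of $E(t)$ has the form $t^{-\alpha}f_1(t^{-\alpha}\,\cdot)$, with $f_1$ bounded and $f_1(0+)=1/\Gamma(1-\alpha)$; see \citet{MS}. Under (A1)--(A3), Theorem \ref{relax} and dominated convergence therefore give
\[
\Gamma(1-\alpha)\,t^\alpha\big(\PP_x(Z(E(t))\in\cdot)-\bpi\big)\longrightarrow\int_0^\infty\big(\PP_x(Z(t')\in\cdot)-\bpi\big)\,dt'
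\]
in total variation. So the convergence at rate $t^{-\alpha}$ found there for the diffusion has a counterpart in the time-changed polling system at every load. In this regime, unlike in \eqref{expansion}, all nonconstant modes contribute at the same order.
\end{remark}

\end{document}
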